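\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\gdeg}{\mathbf{gdeg}}
\newcommand{\MI}{\mathcal J}

\title{Tight Degree Bounds for Generalized Homogeneous Positivstellensatz Certificates in Invariant Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Algebraic invariants of a dimensionally consistent program can be sought among \emph{generalized homogeneous} (GH) polynomials at no cost in degree. Kojima, Kinoshita and Suenaga, who proved this, conjectured that the homogeneous Positivstellensatz supports a similar method for invariants with inequalities. We determine the worst-case cost of this restriction for certificates in Stengle's form.

Our main theorem is an effective homogeneous Positivstellensatz. If a system of GH equations and inequalities in $n$ variables has an infeasibility certificate of degree $d$, then it has a GH certificate of degree at most $4(n+2)d$. The bound does not depend on the grading or on the number of constraints. It is optimal up to a constant factor, and the number of monomials may have to grow from $O(n)$ to $2^{\Omega(\sqrt n)}$.

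Restricting the invariant is more expensive. On a fixed control-flow graph, replacing an arbitrary invariant by a GH one raises the certificate degree from $d$ to $d^{\Theta(n)}$ in the worst case. Both increases in degree disappear if a certificate may derive equations in stages. Such certificates can be searched for by a sequence of exactly solved semidefinite programs, each confined to one generalized degree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the \emph{safety problem}: show that a program over real variables never reaches an error location. A standard method is to find an invariant written with polynomial inequalities and to prove each verification condition by a \emph{Positivstellensatz certificate}~\cite{Stengle}. This is a polynomial identity, involving sums of squares, that makes a violation of the condition visibly impossible. Certificates of a given degree are found by semidefinite programming (SDP)~\cite{Parrilo,DXZ}, and the degree governs the cost.

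For invariants written with equations, Kojima, Kinoshita and Suenaga~\cite{KKS} showed that dimensional analysis shrinks the search space. If the program respects the physical dimensions of its variables, it is enough to consider polynomials whose monomials all have the same dimension. They call these \emph{generalized homogeneous} (GH) polynomials. They left the case of inequalities open, and conjectured that the homogeneous Positivstellensatz of Gonz\'alez-Vega and Lombardi~\cite{GVL} would be a foundation for it.

That theorem guarantees that GH certificates exist. To gain efficiency we also need their degree to be small. The argument used for equations, which takes one homogeneous component of an identity, does not give this, because a component of a square may be negative. In fact, a comparison between different dimensions can be very useful.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}\small
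\begin{algorithmic}[1]
\State \textbf{assume} $x^2=z_1y \wedge z_1^2=z_2y\wedge\dots\wedge z_{k-1}^2=0$; \textbf{havoc} $z,u$;
\State \textbf{while} $*$ \textbf{do} $x:=x/2$;
\State \textbf{havoc} $u$; \textbf{assume} $y^2=u_1x \wedge u_1^2=u_2x\wedge\dots\wedge u_{k-1}^2=0$;
\State \textbf{assert} $x\le 0$
\end{algorithmic}
\end{minipage}}
\caption{Program $c_{2,k}$. The command \textbf{havoc} assigns arbitrary values. If $x$ is a length and $y$ is a time, the other variables can be given dimensions that make every line consistent.}
\label{fig:program}
\end{figure}

\begin{example}
The program in Figure~\ref{fig:program} has the loop invariant $x^2\le y^2$, which compares a length with a time. With this invariant, safety has certificates of degree $2$. The dimensionally consistent invariant $x=0$ also implies safety. However, every such loop invariant built from GH polynomials needs a certificate of degree at least $2^k$ (Theorem~\ref{thm:invlower}).
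\end{example}

There are thus two restrictions to study, one on certificates and one on invariants. Our results are as follows, where $n$ is the number of variables and $d\ge2$ is the degree before the restriction.
\begin{enumerate}
\item If the hypotheses are GH, a certificate can be made GH with degree at most $4(n+2)d$ (Theorem~\ref{thm:main}). Degree $\Omega(nd)$ is sometimes necessary (Theorem~\ref{thm:deglower}). For another family with $d=2$, so are $2^{\Omega(\sqrt n)}$ monomials (Theorem~\ref{thm:size}).
\item For a dimensionally consistent program, the invariant and its certificates can be made GH with certificate degree $d^{O(n)}$ (Theorem~\ref{thm:invupper}). On a fixed control-flow graph, degree $d^{\Omega(n)}$ is sometimes necessary, even if only the invariant has to be GH (Theorem~\ref{thm:invlower}).
\item In both cases degree $d$ suffices for \emph{staged} GH certificates, in which one identity may establish equations for use in the next (Theorem~\ref{thm:staged}). The search for them needs only GH templates (Theorem~\ref{thm:algorithm}).
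\end{enumerate}
Hence the direct use of the homogeneous Positivstellensatz can destroy the efficiency it was meant to provide, whereas the staged version loses nothing in degree.

The first upper bound is the central result. From a certificate we extract one nonnegative polynomial for each dimension that occurs in it. These polynomials can be shown to vanish one after another, but merging the steps naively doubles the degree each time. We perform all the steps at a single degree, inside one multiplier ideal. Skoda's theorem from complex algebraic geometry bounds that degree in terms of $n$ and $d$ alone.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:language} defines programs and their proofs. Section~\ref{sec:cert} treats GH certificates, Section~\ref{sec:inv} treats GH invariants, and Section~\ref{sec:algorithm} gives the staged algorithm. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conclusion} concludes. One proof is deferred to the appendix.

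\section{Preliminaries}
\label{sec:prelim}

Polynomials have real coefficients, and $\deg$ denotes total degree. Following~\cite{KKS}, a \emph{g-degree assignment} $\Gamma$ maps each variable to an element of a free Abelian group $\ZZ^r$, which we write additively. The \emph{g-degree} of a monomial is $\gdeg(x^\mu)=\sum_j\mu_j\Gamma(x_j)$. A polynomial is \emph{GH} if all its monomials have the same g-degree; the zero polynomial has every g-degree.

Each polynomial $p$ is the sum of its \emph{homogeneous components}, one for each g-degree, and these have degree at most $\deg p$. We order $\ZZ^r$ lexicographically and write $p^\circ$ for the highest nonzero component of $p\neq0$. Then $(pq)^\circ=p^\circ q^\circ$.

A \emph{system} $\Sigma$ is a finite set of \emph{hypotheses} of the forms $f>0$, $g\ge0$ and $h=0$. We use the same words for a hypothesis and for its polynomial. A system is GH if all its hypotheses are.

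\begin{definition}
A \emph{certificate} for $\Sigma$ is an identity
\begin{equation}\label{eq:cert}
s+\sum_i g_ip_i^2+\sum_j q_jh_j=0 .
\end{equation}
Here $s$ is a positive constant times a product of strict inequalities of $\Sigma$, each $g_i$ is a product of inequalities of either kind, each $h_j$ is an equation of $\Sigma$, and $p_i,q_j$ are polynomials. Products may be empty or have repeated factors. The \emph{degree} of the certificate is the largest degree of a summand. Its \emph{size} is the total number of monomials in the $p_i$ and $q_j$.
\end{definition}

The Positivstellensatz states that $\Sigma$ has a certificate exactly when it has no real solution~\cite{Stengle}. We call $\sum_jq_jh_j$ an \emph{equational term}, and measure its degree by its summands. If the $h_j$ are GH, each homogeneous component of an equational term is an equational term with GH summands and no larger degree.

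\section{Language}
\label{sec:language}

A \emph{program} $c$ over variables $x=(x_1,\dots,x_n)$ is a finite directed graph with an entry location and an error location. Each edge carries a system $T(x,x')$ that relates the states before and after the step. The program is \emph{safe} if no execution leads from the entry to the error location.

We put $\Gamma(x_j')=\Gamma(x_j)$ and write $\Gamma\vdash c$ if every edge carries a GH system. The control-flow graph of a command that is well typed in the sense of~\cite{KKS} has this property. A suitable $\Gamma$ can be found by dimension type inference~\cite{Kennedy,KKS}.

An \emph{annotation} gives each location $\ell$ a finite set $P_\ell$ of nonzero polynomials and a set $I_\ell\subseteq\{-,0,+\}^{P_\ell}$ of allowed sign vectors. Every quantifier-free formula can be written in this way. At the entry and the error location $P_\ell$ is empty, and the empty sign vector is allowed at the former and forbidden at the latter. We identify a sign vector with the system that asserts $-p>0$, $p=0$ or $p>0$ for each $p\in P_\ell$.

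\begin{definition}
The \emph{verification conditions} of an annotation are the systems $\sigma(x)\cup T(x,x')\cup\sigma'(x')$, where $(\ell,T,\ell')$ is an edge, $\sigma\in I_\ell$ and $\sigma'\notin I_{\ell'}$. The annotation is an \emph{invariant} if none of them has a solution. It is \emph{GH} if all members of each $P_\ell$ are. A \emph{proof of degree $d$} is an invariant together with a certificate for each verification condition, all polynomials and certificates having degree at most $d$.
\end{definition}

A program with an invariant is safe. Splitting into sign vectors costs no degree, since a certificate that uses $g\ge0$ also serves for $g>0$ and for $g=0$. The number of verification conditions may be exponential, and our bounds do not concern that number.

\section{Generalized homogeneous certificates}
\label{sec:cert}

\subsection{Definition}

\begin{definition}
A certificate \eqref{eq:cert} for a GH system is a \emph{GH certificate} if the $p_i$ and $q_j$ are GH and all summands have the same g-degree.
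\end{definition}

\begin{example}
Let $\Gamma(x)\ne\Gamma(y)$. The system $\{x^2=0,\ y^2=0,\ xy>0\}$ has the certificate $2xy+(x-y)^2-x^2-y^2=0$, which is not GH. The identity $(xy)^2-y^2\cdot x^2=0$ is a GH certificate.
\end{example}

Fix a GH system. For GH polynomials $u,v$ of the same g-degree, write $u\preceq_D v$ if $v-u=\sum g_ip_i^2+\sum q_jh_j$, with terms as in \eqref{eq:cert}, where the $p_i,q_j$ are GH and each summand has that g-degree and degree at most $D$. This relation is transitive, and relations of the same g-degree can be added. We also use the following rules.
\begin{itemize}
\item If $0\preceq_Du$ and $0\preceq_Ev$, then $0\preceq_{D+E}uv$.
\item If $u_1,\dots,u_N$ are GH of one g-degree and have degree at most $D$, then
\begin{equation}\label{eq:cs}
(u_1+\dots+u_N)^2\preceq_{2D}N(u_1^2+\dots+u_N^2),
\end{equation}
because the difference is $\sum_{k<l}(u_k-u_l)^2$.
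\end{itemize}

\subsection{Upper bound}

\begin{theorem}[Effective homogeneous Positivstellensatz]
\label{thm:main}
If a GH system in $n$ variables has a certificate of degree $d$, then it has a GH certificate of degree at most $4(n+2)d$.
\end{theorem}

Fix a certificate \eqref{eq:cert} of degree $d$. We may assume that $s$ and the $g_i$ are nonzero. Put $\tau=\gdeg(s)$. For $\alpha\in\ZZ^r$, let $p_{i\alpha}$ be the component of $p_i$ of g-degree $(\alpha-\gdeg(g_i))/2$, or $0$ if there is none. Let $A$ be the finite set consisting of $\tau$ and all $\alpha$ with some $p_{i\alpha}\ne0$. Define
\[
a_{\beta\gamma}=\sum_ig_ip_{i\beta}p_{i\gamma},\qquad
a_\tau=s+a_{\tau\tau},\qquad a_\alpha=a_{\alpha\alpha}\quad(\alpha\ne\tau).
\]
These polynomials have degree at most $d$. A nonzero $a_{\beta\gamma}$ has g-degree $(\beta+\gamma)/2$, and $0\preceq_da_\alpha$. Let
\[
E_\alpha=\{(\beta,\gamma)\in A^2\mid \beta\neq\gamma,\ \beta+\gamma=2\alpha\}.
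\]

\begin{lemma}\label{lem:midpoint}
There is a constant $C>0$ such that, for every $\alpha\in A$,
\[
a_\alpha^4\preceq_{4d}C\sum_{(\beta,\gamma)\in E_\alpha}(a_\beta a_\gamma)^2 .
\]
\end{lemma}
\begin{proof}
Put $y=\sum_{E_\alpha}a_{\beta\gamma}$. The component of \eqref{eq:cert} of g-degree $\alpha$ reads $a_\alpha+y+z=0$, where $z$ is an equational term of degree at most $d$. Hence $a_\alpha^2=y^2+z(2y+z)$, which gives $a_\alpha^2\preceq_{2d}y^2$. Lagrange's identity states that
\[
a_{\beta\beta}a_{\gamma\gamma}-a_{\beta\gamma}^2
=\sum_{i<j}g_ig_j\,(p_{i\beta}p_{j\gamma}-p_{i\gamma}p_{j\beta})^2 .
\]
The two products inside each square have the same g-degree, and each summand has degree at most $2d$. As $0\preceq_d s$, it follows that $a_{\beta\gamma}^2\preceq_{2d}a_\beta a_\gamma$. By \eqref{eq:cs},
\[
a_\alpha^2\preceq_{2d}v,\qquad\text{where } v=|E_\alpha|\sum_{E_\alpha}a_\beta a_\gamma .
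\]
Also $0\preceq_{2d}v+a_\alpha^2$. Multiplying $v-a_\alpha^2$ by $v+a_\alpha^2$ gives $a_\alpha^4\preceq_{4d}v^2$. Now apply \eqref{eq:cs} to $v^2$. \qed
\end{proof}

The lemma lets us replace a factor $a_\alpha^2$ by products $a_\beta a_\gamma$ whose indices are more spread out. This process cannot cycle. To keep it going, we need a family of polynomials that is closed under the replacement and whose members are combinations of the $a_\alpha^2$. Products of $|A|+1$ of the $a_\alpha$ would do, by the pigeonhole principle, but $|A|$ can be exponentially large. The next lemma replaces $|A|$ by the number of variables.

We recall the facts that it needs~\cite[Sections 9.2 and 9.6]{Lazarsfeld}. Let $J$ be a nonzero ideal of polynomials on $\CC^m$. Choose a log resolution $\pi:X\to\CC^m$ of $J$, and write $J\mathcal O_X=\mathcal O_X(-F)$. For an integer $k\geq 0$, the \emph{multiplier ideal} is $\MI(J^k)=\pi_*\mathcal O_X(K-kF)$, where $K\ge0$ is the relative canonical divisor. It does not depend on the resolution. \emph{Skoda's theorem}~\cite[Theorem 9.6.21]{Lazarsfeld} states that
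\[
\MI(J^k)=J\cdot\MI(J^{k-1})\qquad\text{for all }k\ge m .
\]

\begin{lemma}\label{lem:skoda}
Let $S$ be a real polynomial ring in $m$ variables, graded by assigning each variable an element of a free Abelian group. Let $b_\alpha$ $(\alpha\in A)$ be homogeneous elements, not all zero, and let $J$ be the ideal generated by their squares. There is a homogeneous ideal $M$ of $S$ such that
\[
J^{m-1}\subseteq M\qquad\text{and}\qquad b_\beta b_\gamma M\subseteq JM\quad\text{for all }\beta,\gamma\in A .
\]
\end{lemma}
\begin{proof}
Work first over $\CC$ and take $M=\MI(J^{m-1})$. It contains $J^{m-1}$ because $K\ge0$. Since $(b_\beta b_\gamma)^2\in J^2$, the pullback of $b_\beta b_\gamma$ is a section of $\mathcal O_X(-F)$. Therefore $b_\beta b_\gamma M\subseteq\MI(J^m)$, and this equals $JM$ by Skoda's theorem.

The ideal $J$ is preserved by complex conjugation and by the scalings of the variables that define the grading. Independence of the resolution shows that $M$ is preserved as well. So $M$ is homogeneous and generated by real polynomials, and taking real parts gives the statement over $\RR$. \qed
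\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
If $a_\tau=0$, this equation is already a GH certificate. Assume $a_\tau\neq0$, and put $m=n+2$ and $D=2md$. Call a GH polynomial $u$ \emph{null} if $\deg u\le D$ and $u^2\preceq_{2D}0$. By \eqref{eq:cs}, a sum of null polynomials of one g-degree is null. Multiplying Lemma~\ref{lem:midpoint} by $c^2$ gives the following rule.
\begin{quote}
$(*)$ Let $c$ be GH with $\deg c\le D-2d$. If $c\,a_\beta a_\gamma$ is null for every $(\beta,\gamma)\in E_\alpha$, then $c\,a_\alpha^2$ is null.
\end{quote}

Let $\varphi(\alpha)=L-\|\alpha\|_2^2$, where the integer $L$ makes $\varphi$ nonnegative on $A$. For $(\beta,\gamma)\in E_\alpha$ we have
\begin{equation}\label{eq:concave}
\varphi(\beta)+\varphi(\gamma)=2\varphi(\alpha)-\tfrac12\|\beta-\gamma\|_2^2<2\varphi(\alpha).
\end{equation}
Let $S=\RR[x_0,x_1,\dots,x_n,t]$, where the new variables have g-degree $0$. Grade $S$ simultaneously by the total degree in $x_0,\dots,x_n$, by the g-degree, and by the degree in $t$. For $G\in S$, let $\overline G$ be the result of setting $x_0=t=1$. The polynomial
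\[
b_\alpha=t^{\varphi(\alpha)}x_0^d\,a_\alpha(x_1/x_0,\dots,x_n/x_0)
\]
is homogeneous of multidegree $(d,\alpha,\varphi(\alpha))$, and $\overline{b_\alpha}=a_\alpha$. Take $J$ and $M$ from Lemma~\ref{lem:skoda}.

We claim that $\overline G$ is null whenever $G\in JM$ is homogeneous of multidegree $(D,\theta,k)$. The proof is by induction on $k$. If $k<0$, then $G=0$. Otherwise write
\[
G=\sum_{\alpha\in A}c_\alpha b_\alpha^2,
\]
where $c_\alpha\in M$ is homogeneous of multidegree $(D-2d,\ \theta-2\alpha,\ k-2\varphi(\alpha))$. For $(\beta,\gamma)\in E_\alpha$, the product $c_\alpha b_\beta b_\gamma$ lies in $JM$. By \eqref{eq:concave} it has multidegree $(D,\theta,k')$ with $k'<k$. Hence $\overline{c_\alpha}\,a_\beta a_\gamma$ is null by induction. By $(*)$, each $\overline{c_\alpha}\,a_\alpha^2$ is null, and so is their sum $\overline G$. This proves the claim.

Apply the claim to $b_\tau^{2m}\in J^m\subseteq JM$. It gives $a_\tau^{4m}\preceq_{4md}0$. Expanding $a_\tau^{4m}=(s+a_{\tau\tau})^{4m}$ shows that $s^{4m}\preceq_{4md}a_\tau^{4m}$. Thus $s^{4m}\preceq_{4md}0$, which is a GH certificate of degree at most $4(n+2)d$. \qed

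\subsection{Lower bounds}

Both lower bounds use one construction. An \emph{averaging graph} is a finite acyclic graph with a root $o$ that has no predecessor, and with weights $w(v)$ in a free Abelian group. Every node $v$ other than a sink has two successors $v',v''$, and $2w(v)=w(v')+w(v'')$. The system of the graph has a variable $y_v$ of g-degree $w(v)$ for each node. It consists of $y_o>0$ and the equations $h_v=0$, where
\[
h_v=y_v^2\ \text{ for a sink},\qquad h_v=y_v^2-y_{v'}y_{v''}\ \text{ otherwise}.
\]
This is a GH system. Let $\pi_v$ be the probability that a uniform random walk from $o$ visits $v$. Then $\pi_o=1$, and $\pi_v=\frac12\sum_{u\to v}\pi_u$ for $v\ne o$. Comparing coefficients gives the certificate
\begin{equation}\label{eq:walk}
y_o^2+\frac12\sum_{v\text{ not a sink}}\pi_v(y_{v'}-y_{v''})^2-\sum_v\pi_vh_v=0 ,
\end{equation}
which has degree $2$ and linear size.

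The point with all coordinates $1$ satisfies every hypothesis except the equations of the sinks. So every certificate has a nonzero summand $q\,y_v^2$ with $v$ a sink. In a GH certificate, each monomial of this summand has the g-degree of a power of $y_o$. We choose graphs in which all such monomials are large.

\begin{theorem}\label{thm:deglower}
For all $d\ge2$ and $n\ge106$ there is a GH system in at most $n$ variables that has a certificate of degree at most $d$, while each GH certificate has degree greater than $\lfloor d/2\rfloor\lfloor(n-6)/100\rfloor$.
\end{theorem}
\begin{proof}
Put $\kappa=\lfloor(n-6)/100\rfloor$ and $H=50\kappa$. Given signs $\varepsilon_1,\dots,\varepsilon_H\in\{\pm1\}$, take sinks $L,R$ and nodes $0,\dots,H$, placed at
\[
\theta_L=-1,\qquad\theta_R=1,\qquad\theta_j=\sum_{i=1}^j\varepsilon_i2^{-i}.
\]
By induction on $j$, both points $\theta_j\pm2^{-j}$ are positions of sinks or of nodes before $j$. Make these the successors of $j$. With root $o=H$ and $w(v)=(1,2^H\theta_v)$, we obtain an averaging graph.

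\emph{Choice of the signs.} Consider a monomial $\prod_v y_v^{\nu_v}$ of degree at most $\kappa$ with $\nu_L+\nu_R\ge1$. If it has the g-degree of a power of $y_o$, then $\sum_v\nu_v(\theta_H-\theta_v)=0$. Equivalently,
\begin{equation}\label{eq:signs}
\sum_{i=1}^H\varepsilon_ic_i=\nu_R-\nu_L,\qquad
c_i=2^{-i}(\nu_L+\nu_R+\nu_0+\dots+\nu_{i-1}).
\end{equation}
We have $c_1\ge\frac12$, $c_{i+1}\ge c_i/2$ and $c_H\le\kappa2^{-H}<2^{-H/2}$. Hence the sequence $(c_i)$ meets the interval $[2^{-j},2^{1-j})$ for each $1\le j\le H/2$. Select one such term for each odd $j$. This gives at least $12\kappa$ terms, each more than twice the next, so their signed sums are distinct. For fixed $\nu$ and uniformly random signs, \eqref{eq:signs} therefore holds with probability at most $2^{-12\kappa}$.

The number of exponent vectors $\nu$ is at most $\binom{51\kappa+3}{\kappa}\le(3\cdot54)^\kappa<2^{8\kappa}$. So we can fix signs for which \eqref{eq:signs} fails for all of them.

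\emph{Raising the degree.} Let $e=\lfloor d/2\rfloor$ and substitute $y_v=x_vu_v^{e-1}$ in the system. For each node add a new base degree $\delta_v$, and put
\[
\Gamma(x_v)=w(v)+(e-1)\delta_v,\qquad\Gamma(u_v)=-\delta_v .
\]
The new system is GH and has $2(H+3)\le n$ variables. By \eqref{eq:walk} it has a certificate of degree $2e$. As before, a GH certificate has a nonzero summand that is a multiple of the equation of a sink. The g-degree of this summand involves no $\delta_v$, so each of its monomials is a product of the $y_v$. By the choice of signs, that product has more than $\kappa$ factors. Its degree thus exceeds $e\kappa$. \qed
\end{proof}

For the size bound we use a theorem of D'Angelo, Kos and Riehl~\cite{DKR}: if a polynomial in $P,Q$ of degree $H\geq1$ has nonnegative coefficients and equals $1$ on the line $P+Q=1$, then it has at least $(H+3)/2$ monomials.

\begin{theorem}\label{thm:size}
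For every $H\ge1$ there is a GH system in $n=(H+1)(H+2)$ variables that has a certificate of degree $2$ and size $O(n)$, while each GH certificate, of any degree, has size at least $2^{(H+1)/2}$.
\end{theorem}
\begin{proof}
The nodes are the pairs $(i,j)$ of natural numbers with $i+j\le H$. The root is $(0,0)$, and for $i+j<H$ the successors are $(i+1,j)$ and $(i,j+1)$. The weights
\[
w(i,j)=2^{i+j}P^i(1-P)^j
\]
lie in the additive group of integer polynomials in $P$ of degree at most $H$. They define an averaging graph with $w(o)=1$.

Suppose that $\prod y_{ij}^{\nu_{ij}}$ involves a sink and has the g-degree of $y_o^k$. Then $\sum\nu_{ij}2^{i+j}P^iQ^j$ has degree $H$ and equals $k$ on $P+Q=1$. Evaluating at $P=Q=\frac12$ shows that $k>0$. By the cited theorem, the monomial involves at least $(H+3)/2$ nodes. Consequently, in every GH certificate for the system of this graph, some $q_j$ has a monomial that involves at least $(H+1)/2$ nodes. Call such a monomial \emph{wide}.

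Now substitute $y_v=x_v+\tilde x_v$, where both variables have g-degree $w(v)$. The new system has $n$ variables, and \eqref{eq:walk} gives a certificate of degree $2$ and size $O(n)$. Take any GH certificate for it. Independently for each node, set one of $x_v,\tilde x_v$ to zero at random and rename the other $y_v$. The result is a GH certificate for the original system, so some wide monomial always survives. A given wide monomial survives with probability at most $2^{-(H+1)/2}$. Hence there are at least $2^{(H+1)/2}$ of them. \qed
\end{proof}

\section{Invariants restricted to GH polynomials}
\label{sec:inv}

Theorem~\ref{thm:main} applies to the verification conditions of a GH invariant. We now start from an arbitrary invariant and ask what it costs to replace it by a GH one.

\subsection{Lower bound}

\begin{theorem}\label{thm:invlower}
For every even $d\ge2$ and every $k\ge1$ there are a program $c_{d,k}$ with $2k$ variables and an assignment $\Gamma$ into $\ZZ^2$ with $\Gamma\vdash c_{d,k}$, such that:
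\begin{enumerate}
\item $c_{d,k}$ has a proof of degree $d$;
\item every GH invariant of $c_{d,k}$ has a verification condition all of whose certificates, GH or not, have degree at least $d^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For variables $a,b,z_1,\dots,z_{k-1}$, put $z_0=a$ and $z_k=0$. Let $C(a,b;z)$ consist of the equations
\[
h_i=z_{i-1}^d-z_ib^{d-1}=0\qquad(1\le i\le k).
\]
The program has variables $x,y,z_1,\dots,z_{k-1},u_1,\dots,u_{k-1}$, a loop head $\ell$, and three edges:
\[
\begin{array}{ll}
\text{entry}\to\ell:\quad& C(x,y;z),\quad x'=x,\quad y'=y;\\
\ell\to\ell:& 2x'=x,\quad y'=y,\quad z'=z,\quad u'=u;\\
\ell\to\text{error}:& C(y,x;u'),\quad x>0 .
\end{array}
\]
Figure~\ref{fig:program} shows the case $d=2$. Let $X,Y$ be a basis of $\ZZ^2$. The assignment
\[
\Gamma(x)=X,\quad\Gamma(y)=Y,\quad\Gamma(z_i)=Y+d^i(X-Y),\quad\Gamma(u_i)=X+d^i(Y-X)
\]
makes all edges GH.

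(1) The binary form $B(z,b)=(z^d+(d-1)b^d)/d-zb^{d-1}$ is nonnegative by the inequality of arithmetic and geometric means, so it is a sum of squares. With $U_i=z_i^d-b^d$ we have $h_i=U_{i-1}-U_i/d+B(z_i,b)$. Summing with weights $d^{1-i}$ gives
\begin{equation}\label{eq:telescope}
(a^d-b^d)+d^{-k}b^d+\sum_{i=1}^kd^{1-i}B(z_i,b)-\sum_{i=1}^kd^{1-i}h_i=0 .
\end{equation}
Annotate $\ell$ with $y^d-x^d\ge0$. For the first edge, use \eqref{eq:telescope} with $(a,b)=(x,y)$. Modulo $x'=x$ and $y'=y$, its first summand is the strict hypothesis $x'^d-y'^d$, and its second is a square. For the last edge, use $(a,b)=(y,x)$ and $s=d^{-k}x^d$. For the loop,
\[
(x'^d-y'^d)+(y^d-x^d)+(1-2^{-d})x^d
\]
is an equational term of degree $d$. All these certificates have degree $d$.

(2) Take a GH invariant. After setting $z=u=0$, a GH polynomial becomes a constant multiple of one monomial in $x,y$, because $X,Y$ are independent. So all states with $z=u=0$ and $x,y>0$ have the same sign vector $\sigma$ on $P_\ell$.

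If $\sigma\notin I_\ell$, consider the verification condition of the first edge with target $\sigma$. Substitute $x'=x$, $y'=y$ and $z'=u'=u=0$. If $\sigma\in I_\ell$, consider that of the last edge with source $\sigma$, and set all variables other than $x,y,u'$ to zero. In both cases the equations of $\sigma$ vanish identically, and its inequalities become positive multiples of monomials in $x,y$. A certificate thus becomes, with no increase in degree, a certificate for
\[
C(a,b;z)\cup\{a>0,\ b>0\},
\]
in which $s=c\,a^ib^j$ with $c>0$.

Now put $b=1$ and $z_l=a^{d^l}$ for $l<k$. Then $h_1,\dots,h_{k-1}$ vanish and $h_k=a^{d^k}$. We obtain a polynomial $q$ with $c\,a^i\le a^{d^k}q(a)$ for all $a>0$. Letting $a\to0$ shows that $i\ge d^k$. \qed
\end{proof}

\subsection{Upper bound}

We build a GH invariant by the familiar passage to leading forms. The work lies in bounding its certificates.

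\begin{definition}
A GH system $\Sigma'$ \emph{refines} a system $\Sigma$ if the following hold, where equations are taken up to sign.
\begin{enumerate}
\item Every nonstrict inequality of $\Sigma$ belongs to $\Sigma'$.
\item Every nonzero component of an equation of $\Sigma$ is an equation of $\Sigma'$.
\item For each $f>0$ in $\Sigma$, some component of $f$ is a strict inequality of $\Sigma'$, and all higher nonzero components of $f$ are equations of $\Sigma'$.
\end{enumerate}
\end{definition}

Suppose that $\Sigma'$ refines $\Sigma$, and take a certificate of degree $d$ for $\Sigma$. In each strict factor of $s$ and of the $g_i$, delete the higher components mentioned in condition~3. This changes each summand by an equational term of $\Sigma'$ of degree at most $d$. We obtain the \emph{truncated identity}
\begin{equation}\label{eq:trunc}
s+\sum_ig_ip_i^2+z=0 ,
\end{equation}
in which $z$ is an equational term of $\Sigma'$ and all summands have degree at most $d$. Each strict factor $f$ now has the property that $f^\circ>0$ belongs to $\Sigma'$.

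\begin{lemma}\label{lem:refine}
Let $\Sigma'$ refine $\Sigma$, both being systems in $m\geq 1$ variables. If $\Sigma$ has a certificate of degree at most $d$, where $d\ge2$, then $\Sigma'$ has a certificate of degree $d^{O(m)}$. The implied constant is absolute.
\end{lemma}

The proof is given in Appendix~\ref{app:refine}.

\begin{theorem}\label{thm:invupper}
Suppose that $\Gamma\vdash c$, that $c$ has $n$ variables, and that $c$ has a proof of degree $d\ge2$. Then $c$ has a GH invariant, with polynomials of degree at most $d$, whose verification conditions have GH certificates of degree $d^{O(n)}$.
\end{theorem}
\begin{proof}
Let $P'_\ell$ consist of the nonzero components of the members of $P_\ell$. A sign vector $\rho$ on $P_\ell'$ induces a sign vector $\rho^*$ on $P_\ell$ as follows. List the components of $p$ in decreasing order, and give $p$ the first nonzero sign that $\rho$ assigns to them, or $0$ if there is none. Put $I'_\ell=\{\rho\mid\rho^*\in I_\ell\}$.

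A verification condition $\rho_1\cup T\cup\rho_2$ of the new annotation refines the verification condition $\rho_1^*\cup T\cup\rho_2^*$ of the old one, since $T$ is GH. Apply Lemma~\ref{lem:refine} with $m=2n$, and then Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Template-based algorithm}
\label{sec:algorithm}

\subsection{Staged certificates}

The lower bounds above depend on the requirement that a verification condition be proved by a single identity. We now relax this requirement. For a product $g$ of inequalities, let $\hat g$ be the product of its nonstrict factors.

\begin{definition}
A \emph{stage} for a GH system is an identity $\sum_ig_ip_i^2+\sum_jq_jh_j=0$, with terms as in \eqref{eq:cert}, where the $p_i,q_j$ are GH and all summands have one g-degree. It extends the system by the equations $\hat g_ip_i=0$. A \emph{staged GH certificate} is a sequence of stages followed by a GH certificate for the extended system. Its degree is the largest degree of a summand in any of these identities.
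\end{definition}

At a solution of the system, a stage forces every $g_ip_i^2$ to vanish, and hence every $\hat g_ip_i$. So a system with a staged GH certificate has no solution.

\begin{theorem}\label{thm:staged}
If $\Sigma'$ refines $\Sigma$ and $\Sigma$ has a certificate of degree $d$, then $\Sigma'$ has a staged GH certificate of degree at most $d$. In particular, this holds for every GH system with a certificate of degree $d$, and for every verification condition of the invariant constructed in Theorem~\ref{thm:invupper}.
\end{theorem}
\begin{proof}
Start from \eqref{eq:trunc}. Let $\tau=\gdeg(s^\circ)$, and let $\alpha$ be the highest g-degree among the polynomials $g_i^\circ(p_i^\circ)^2$. If $\alpha\le\tau$, or if no nonzero $g_ip_i^2$ remains, the component of \eqref{eq:trunc} of g-degree $\tau$ is a GH certificate.

Otherwise the component of g-degree $\alpha$ is a stage. It yields $\hat g_ip_i^\circ=0$ for each index $i$ that attains $\alpha$. For these indices,
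\[
g_ip_i^2-g_i(p_i-p_i^\circ)^2=(g_i/\hat g_i)(2p_i-p_i^\circ)\cdot\hat g_ip_i^\circ
\]
is an equational term of the extended system, of degree at most $d$. Move it into $z$, replace $p_i$ by $p_i-p_i^\circ$, and repeat. The process ends because the total number of components of the $p_i$ decreases. \qed
\end{proof}

\subsection{Searching with GH templates}

Fix a GH system $\Sigma$ and a degree $d$. Constant hypotheses can be decided directly, so assume that there are none. Let $g$ range over the finitely many formal products of inequalities that have degree at most $d$. Let $W_{g,\alpha}$ be the span of the monomials $p$ such that $gp^2$ has g-degree $\alpha$ and degree at most $d$. This is a GH template in the sense of~\cite{KKS}.

Algorithm~\ref{alg:refute} maintains subspaces $N_{g,\alpha}\subseteq W_{g,\alpha}$ and complements $V_{g,\alpha}$ of them. The \emph{known equations} are those of $\Sigma$ and all $\hat gp$ with $p\in N_{g,\alpha}$. Let $Z$ be the span of the multiples of known equations that have degree at most $d$. It is obtained by linear algebra from bases of the $N_{g,\alpha}$ adapted to the degree.

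\begin{algorithm}[t]
\small
\caption{Refutation of a GH system.}
\label{alg:refute}
\begin{algorithmic}[1]
\Procedure{Refute}{$\Sigma,d$}
\State $N_{g,\alpha}\gets 0$ for all $g,\alpha$
\While{$\sum_ig_iv_i^2\in Z$ for some $\alpha$ and some $v_i\in V_{g_i,\alpha}$, not all zero}
\State add each $v_i$ to $N_{g_i,\alpha}$; update $V_{g_i,\alpha}$ and $Z$
\EndWhile
\State \Return whether $s+\sum_ig_ip_i^2\in Z$ for some product $s$ of strict inequalities with $\deg s\le d$ and some $p_i\in W_{g_i,\gdeg(s)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For fixed $\alpha$ or $s$, each test is an SDP with one Gram matrix for each $g$, of order at most $\dim W_{g,\alpha}$. In the loop, the traces are normalized to sum to $1$. The Gram matrix of the unrestricted method has order $\sum_\alpha\dim W_{g,\alpha}$. We assume that the SDPs are solved exactly, and make no claim about bit complexity or numerical stability.

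\begin{theorem}[Soundness and completeness]\label{thm:algorithm}
Algorithm~\ref{alg:refute} stops after at most $\sum_{g,\alpha}\dim W_{g,\alpha}$ iterations. If it returns true, $\Sigma$ has no solution. It returns true whenever $\Sigma$ has a certificate, or a staged GH certificate, of degree at most $d$.
\end{theorem}
\begin{proof}
Each iteration increases $\sum\dim N_{g,\alpha}$. By induction, all known equations hold at every solution of $\Sigma$, which gives soundness.

For completeness, Theorem~\ref{thm:staged} lets us assume that $\Sigma$ has a staged GH certificate of degree at most $d$. Consider the state at the end of the loop. We show by induction on the stages that all equations they introduce are known. Suppose this holds before a stage of g-degree $\alpha$, so that its sum $\sum g_ip_i^2$ lies in $Z$. Write $p_i=v_i+n_i$ with $v_i\in V_{g_i,\alpha}$ and $n_i\in N_{g_i,\alpha}$. Each $g_i(p_i^2-v_i^2)$ is a multiple of $\hat g_in_i$ of degree at most $d$, so $\sum g_iv_i^2\in Z$. Since the loop has ended, all $v_i$ are zero. Hence the equations $\hat g_ip_i=0$ are known. The final GH certificate therefore satisfies the last test. \qed
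\end{proof}

\section{Related work}
\label{sec:related}

The question comes from Kojima et al.~\cite{KKS}, whose notion of g-degree adapts Kennedy's dimension types~\cite{Kennedy}. The closest earlier result is the homogeneous Positivstellensatz to which they point~\cite[Theorem II.2]{GVL}; see also Zeng~\cite{Zeng} for homogeneous Stellens\"atze. Effective versions of the ordinary Positivstellensatz, such as that of Lombardi, Perrucci and Roy~\cite{LPR}, bound the degree in terms of the input system. Such bounds are necessarily at least exponential~\cite{GV}. Theorem~\ref{thm:main} instead compares a GH certificate with the best unrestricted one. We know of no earlier polynomial upper bound, and no earlier lower bound, for this comparison.

For a finite or compact symmetry group, a certificate is symmetrized by averaging, with no change in degree when $s$ is invariant. This underlies the symmetry reduction of Gatermann and Parrilo~\cite{GP}. Cimpri\v c, Kuhlmann and Scheiderer~\cite{CKS} study sums of squares under reductive groups. Changes of units form a noncompact group, and Theorem~\ref{thm:deglower} shows that nothing can play the role of averaging for it without raising the degree.

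Brownawell~\cite{Brownawell} used Skoda's division theorem to bound degrees in the complex Nullstellensatz, and Ein and Lazarsfeld~\cite{EL} did so with multiplier ideals. We borrow this tool, but use it differently: the multiplier ideal supplies the family of polynomials on which our descent through real inequalities runs.

The equations $C(a,b;z)$ are a variant of the telescopic systems commonly used for degree lower bounds~\cite{Brownawell,GV}. O'Donnell~\cite{ODonnell} used such a chain to separate the degree of a sum-of-squares proof from its bit size. Theorem~\ref{thm:invlower} sets two chains against each other, so that every GH invariant makes one of them hard. The passage from width to size by substitution and random restriction in Theorem~\ref{thm:size} is a standard device in proof complexity~\cite{BenSasson}.

The stages of Section~\ref{sec:algorithm} combine two known ideas: facial reduction~\cite{BW}, and the fact that the extreme terms of a sum of squares cannot cancel~\cite{Reznick}. The additional point is that every stage can be confined to one g-degree.

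\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case cost in degree of dimensional consistency in Positivstellensatz proofs. It is a factor $\Theta(n)$ for a certificate of a GH system, and the degree becomes $d^{\Theta(n)}$ when the invariant is restricted as well. Staged certificates avoid both increases, and they reduce the Gram matrices in the same way that GH templates reduce the search for algebraic invariants.

Our upper bounds use products of inequalities, and we have not treated certificates in Putinar's form, which exclude such products. Algorithm~\ref{alg:refute} checks a given invariant. Combining it with a search for the coefficients of the invariant, and evaluating it with numerical solvers, remain to be done.

\appendix

\section{Proof of Lemma~\ref{lem:refine}}
\label{app:refine}

We rescale the variables in the truncated identity \eqref{eq:trunc} by powers of a rational function. The function is chosen so small that each leading form provably dominates the remaining components.

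\paragraph{Step 1: Bounding the number of factors.}
Polynomials of degree at most $d$ form a space of dimension at most $(d+1)^m$. By Carath\'eodory's theorem for cones, we may assume that \eqref{eq:trunc} has at most that many summands $g_ip_i^2$, all nonzero. Let $f_1,\dots,f_N$ be the factors of $s$ and of the $g_i$ that are not GH. They are strict factors and are nonconstant, so $N\le d((d+1)^m+1)$. If $N=0$, then \eqref{eq:trunc} is already a certificate for $\Sigma'$. Assume $N\geq1$.

\paragraph{Step 2: Choosing small integer weights.}
For all monomials $x^\mu,x^\nu$ of degree at most $d$, impose the following conditions on $\omega\in\RR^m$:
\[
\begin{array}{ll}
\omega\cdot(\mu-\nu)=0\quad&\text{if }\gdeg(x^\mu)=\gdeg(x^\nu),\\
\omega\cdot(\mu-\nu)\ge1&\text{if }\gdeg(x^\mu)>\gdeg(x^\nu).
\end{array}
\]
They are satisfiable, because the lexicographic order on a finite set is induced by a linear functional. Each row has norm at most $2d$. A minimal face of this polyhedron contains a point obtained by setting some coordinates to zero and solving a nonsingular square subsystem. Multiply that point by the absolute value of the determinant. By Cramer's rule and Hadamard's inequality, we get an integer solution with $|\omega_j|\le(2d+1)^m$. Thus $|\omega\cdot\mu|\le\Delta:=d(2d+1)^m$ for every monomial $x^\mu$ of degree at most $d$.

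\paragraph{Step 3: Rescaling.}
For a large constant $C$, put
\[
F=f_1^\circ\cdots f_N^\circ,\qquad U=C(1+\|x\|_2^2)^{Nd},\qquad\delta=F/U .
\]
Substitute $\delta^{-2\omega_j}x_j$ for each $x_j$ in \eqref{eq:trunc}. Every GH hypothesis that occurs is multiplied by an even power of $\delta$. The factor $f_k$ becomes an even power of $\delta$ times
\[
f_k^\circ+\sum_{j=1}^{2\Delta}\delta^{2j}r_{kj}
=f_k^\circ\Bigl(\frac12+\sum_{j=1}^{2\Delta}\frac{U^{2j}/(4\Delta)+T_{kj}}{U^{2j}}\Bigr),
\qquad T_{kj}=r_{kj}F^{2j}/f_k^\circ .
\]
Here the $r_{kj}$ are polynomials of degree at most $d$. So $T_{kj}$ is a polynomial of degree at most $4jNd$, and it does not depend on $C$.

If $\deg T\le2E$ and $c$ is at least the sum of the absolute values of the coefficients of $T$, then $c(1+\|x\|_2^2)^E+T$ is a sum of squares. Indeed, every monomial of $T$ is a product $uv$ of monomials of degree at most $E$, and both $\pm uv+(u^2+v^2)/2$ and $(1+\|x\|_2^2)^E-(u^2+v^2)/2$ are sums of squares. Taking $E=2jNd$, we see that every $U^{2j}/(4\Delta)+T_{kj}$ is a sum of squares once $C$ is large. Hence $f_k$ becomes an even power of $\delta$ times $f_k^\circ(\frac12+S_k)$, where $S_k$ is a sum of squares in $\RR[x,1/U]$.

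\paragraph{Step 4: Clearing denominators.}
Expand the products, and divide by the power of $\delta$ that multiplies $s$. We obtain
\[
c\,s^\circ+s^\circ S+\sum_ig_i^\circ S_i'+\sum_jq_j'h_j=0 ,
\]
where $c>0$ is a constant, the $h_j$ are equations of $\Sigma'$, and $S,S'_i$ are sums of squares. Each product has at most $d$ nonconstant factors, and $N,\Delta\le d^{O(m)}$. So the squared elements and the $q'_j$ are polynomials of degree $d^{O(m)}$ in $x$, $1/F$ and $1/U$.

Multiplying by $(FU)^{2L}$, for a suitable $L=d^{O(m)}$, clears all denominators. The first summand becomes $c\,s^\circ F^{2L}U^{2L}$. Now $s^\circ F^{2L}$ is a positive constant times a product of strict inequalities of $\Sigma'$, and $U^{2L}$ is a positive constant plus a sum of squares. The resulting identity is therefore a certificate for $\Sigma'$ of degree $d^{O(m)}$. \qed

\end{document}
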